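# How far the core criterion for controlling directed networks extends

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaf removal erases all links of a directed network exactly when the rank of its coupling matrix is the same for all nonzero link weights. We ask what remains of this criterion when the weights have a small effect. Suppose that nonzero real weights, with no symmetry or sign constraints, can lower the rank by at most $g$, and that a maximum matching leaves $\delta$ nodes unmatched. We prove that the core can then be eliminated by $O(g^2(g+\delta)\log(g+1))$ cuts, each removing the incoming or the outgoing links of one node. For every fixed $g\ge1$ the linear dependence on $\delta$ is optimal: already for $g=1$ we construct acyclic networks of bounded degree that need a number of cuts proportional to their size. The bound also implies that if $k$ input signals suffice to control a directed network for each choice of such weights, then one set of $O(k^3\log(k+1))$ driver nodes controls it for all choices.

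---

The links of a network are usually known much better than their weights, so it matters how strongly controllability depends on the weights. For generic weights, the number $N_{\rm D}$ of input signals needed is determined by a maximum matching [1]. For given weights, it is the largest geometric multiplicity of an eigenvalue [2]. Shen, Wang, Zhao and Lai [3] call a network strongly structurally controllable when the weights have no effect on $N_{\rm D}$. In the regime where the eigenvalue zero determines $N_{\rm D}$, their criterion is that leaf removal, the first order of their structural dissection, leaves no core. For directed networks this agrees with the characterization of zero patterns of constant rank by Hershkowitz and Schneider [4].

The criterion raises two questions. First, most of the empirical networks in Ref. [3] do have a core, and the criterion does not say how much their weights matter. If the effect is small, must the network be close to one without a core? Second, the definition concerns only the number of inputs. Classical strong structural controllability [5] asks for one set of driver nodes that works for all weights. Does a bound on the number of inputs give such a set?

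The second question compares zero forcing numbers, which govern the classical notion [6,7], with maximum nullity. The two agree on directed trees [8]. Arav and van der Holst [9] describe the digraphs for which a stable variant of maximum nullity is at most one. For general patterns, zero forcing can give a poor estimate of the rank [10]. If the diagonal is nonzero and every link may be given weight zero, a bound follows from the packing theorem for directed cycles [11], since one can discard all links outside a family of disjoint cycles. When all links must remain present, we know of no earlier bound for general directed networks.

Here we answer both questions. We prove a lower bound on the effect of the weights in terms of the distance to a network without a core, and we show by an example that its dependence on the number of unmatched nodes is optimal. The bound relates the two notions of strong structural controllability polynomially, with no dependence on the size or the degrees of the network.

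## Results

**Dissection in matrix form.** Consider a directed network with $N$ nodes, possibly with self-loops. A *weighting* is a real matrix $A$ with $A_{ij}\ne0$ exactly when $j\to i$ is a link. Opposite links need not have equal weights.

More generally, a *pattern* is a $p\times q$ array of zeros and stars. A *realization* is a matrix that is nonzero exactly at the stars; it is real unless stated otherwise. The largest rank of a realization is the matching number $\nu$, the largest number of stars in distinct rows and columns. Define

$$g=\nu-\min\operatorname{rank},\qquad \delta=\max(p,q)-\nu .$$

For a network, the geometric multiplicity of zero thus has minimum $\delta$ and maximum $\delta+g$.

One step of first-order dissection chooses a star that is alone in its row or in its column, and deletes that row and that column. The stars that survive, with their rows and columns, form the *core*, which does not depend on the order of the steps [12]. Let $\kappa$ be the least number of rows and columns whose deletion leaves a pattern without a core. In a network, deleting a row cuts the incoming links of a node, and deleting a column cuts its outgoing links. The core criterion says that $g=0$ if and only if $\kappa=0$.

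**Stability of the core criterion.** Our main result extends this equivalence to all values of $g$. Logarithms are to base 2, and $C=4\times10^5$.

**Theorem 1.** *Every pattern, and in particular every directed network, satisfies*

$$g\le\kappa\le C\,g^2(g+\delta)\log(g+1).$$

For example, if a network has a perfect matching and $\kappa\ge2$, then some nonzero real weights lower its rank by $\Omega((\kappa/\log\kappa)^{1/3})$. Dissection preserves $g$, and any cuts that eliminate the core of the reduced pattern also work for the original one. One may therefore use the value of $\delta$ for the core, which can be much smaller than that for the network.

**Networks that are far from losing their core.** The term $\delta$ cannot be dropped, even when the weights have the least possible effect. Let $N_{\rm S}$ be the smallest size of a set of nodes, each given its own input, from which the network is controllable for every weighting.

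**Theorem 2.** *There are absolute constants $c,\Delta>0$ such that, for every integer $g\ge1$, there are arbitrarily large acyclic directed networks of maximum degree at most $\Delta$ with these properties. Every link lies in the core, the minimum and maximum of $N_{\rm D}$ over weightings are $\delta$ and $\delta+g$, and*

$$\kappa\ge cN\ge c\delta,\qquad N_{\rm S}\ge\delta+cN .$$

Among networks with at most $\delta$ unmatched nodes, the largest possible $\kappa$ is therefore $0$ for $g=0$, and it is $\Theta(\delta)$ as $\delta\to\infty$ for each fixed $g\ge1$.

A large core with small $g$ is not new in itself. A long cycle in the bipartite representation has $g=1$, although one cut eliminates it, and design matrices give denser examples [13]. The core in Theorem 2 survives a linear number of cuts.

**Driver nodes for unknown weights.** The next result takes all eigenvalues into account.

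**Theorem 3.** *Let $k$ be the maximum of $N_{\rm D}$ over all weightings of a directed network. Then*

$$k\le N_{\rm S}\le10^6\,k^3\log(k+1).$$

The proof also bounds the zero forcing number of a digraph by $O(M^3\log(M+1))$, where $M$ is its maximum nullity over real, not necessarily symmetric, matrices. The diagonal may have a prescribed pattern or be free.

**Origin of the bound.** After a maximum matching is moved to the diagonal, the problem takes the following form. Let $D$ be a loopless digraph on a vertex set $V$. A *$D$-matrix* is a real matrix $A$ with nonzero diagonal such that, for $u\ne v$, $A_{vu}\ne0$ exactly when $u\to v$. For $S_0\subseteq V$, let

$$\mu(D,S_0)=\max_A\ \dim\{x:\ Ax=0,\ x|_{S_0}=0\}.$$

A *triangle* of size $t$ in a pattern is a sequence of stars $(i_1,j_1),\dots,(i_t,j_t)$ with a zero at $(i_a,j_b)$ whenever $a<b$. For $U\subseteq V$, let $z(U)$ be $|U|$ minus the largest size of a triangle in the $U\times U$ block of a $D$-matrix.

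A *bramble* is a family of pairwise intersecting nonempty vertex sets, each inducing a strongly connected subdigraph. Its *order* is the least size of a vertex set meeting all members. Brambles are the standard obstruction to small directed tree-width [14,15].

**Proposition A.** *Let $g,\delta\ge0$ be integers with $\mu(D,S_0)\le g$ and $|S_0|\le\delta$. Then every bramble of $D$ has order less than $128s(s+\delta)$, where $s=2g+2$.*

**Proposition B.** *Under the same assumptions, suppose that every bramble has order at most $\omega$, where $\omega\ge\max(1,g+\delta)$. Then*

$$z(V\setminus S_0)<24\,\omega\,(g+1)\log(2g+2).$$

For Proposition A, a large bramble yields disjoint trees that each receive enough independent signals to cancel them. For Proposition B, small separators split the digraph into ordered pieces that each contribute one kernel vector. Supplementary Note 1 deduces Theorems 1 and 3, Notes 2 and 3 prove the propositions, and Note 4 proves Theorem 2.

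## Discussion

For directed networks, the core criterion is stable when few nodes are unmatched: a small effect of the weights implies that a few cuts eliminate the core. With many unmatched nodes, stability can fail as soon as the weights change the rank by one. The fraction of links in the core, used as an index in Ref. [3], can then equal one while $N_{\rm D}$ takes only two consecutive values.

Three questions remain. First, the dependence on $\delta$ is optimal, but we have not determined the best exponents of $g$ and $k$. Second, our proofs vary opposite links separately, so they do not cover symmetric weights. There even the exact criterion needs modification, since an undirected triangle is a core whose determinant never vanishes. Third, the proofs establish existence, and we do not give an efficient way to find the cuts.

## Supplementary Note 1: Proofs of Theorems 1 and 3

**Pinning sets.** A set $S$ of columns *pins* a pattern if no complex realization has a nonzero kernel vector that vanishes on $S$.

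Each dissection step lowers the rank of every realization by exactly one. In a pattern without a core, the number of steps therefore equals the matching number. The chosen rows and columns form a submatrix that is nonsingular in every complex realization, as one sees by expanding its determinant step by step.

Deleting $\kappa$ rows and columns lowers $\nu$ by at most $\kappa$. So every pattern has such a submatrix of size at least $\nu-\kappa$. Hence

$$g\le\kappa,\quad\text{and some set of at most }q-\nu+\kappa\text{ columns pins the pattern.}\tag{1}$$

**Proof of Theorem 1.** By König's theorem, all stars are covered by a row set $I_0$ and a column set $J_0$ with $|I_0|+|J_0|=\nu$. Let $\mathcal P_1$ be the subpattern with columns $J_0$ and the rows outside $I_0$. A maximum matching matches all its columns within $\mathcal P_1$ and leaves $p-\nu\le\delta$ of its rows unmatched. Every realization of $\mathcal P_1$ has nullity at most $g$, since otherwise any completion would have rank below $|I_0|+|J_0|-g$.

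We claim that $\mathcal P_1$ has a triangle that misses at most $\frac C2g^2(g+\delta)\log(g+1)$ of its columns.

If $g=0$, repeatedly choose a star that is alone in its row and delete its column. Suppose this stops with a nonempty column set $J$. No row then has exactly one star in $J$, so the weights can be chosen to make the columns in $J$ sum to zero. This contradicts $g=0$. The chosen stars thus form a triangle using all columns.

If $g\ge1$, let $V$ be the set of rows of $\mathcal P_1$, identify each column with its matched row, and let $S_0$ consist of the unmatched rows. Draw an arc $u\to v$ when column $u$ has a star in row $v\ne u$. The columns $V\setminus S_0$ of a $D$-matrix form a realization of $\mathcal P_1$, so $\mu(D,S_0)\le g$. Propositions A and B give

$$z(V\setminus S_0)<24\cdot128\,(2g+2)(2g+2+\delta)(g+1)\log(2g+2)\le\tfrac C2\,g^2(g+\delta)\log(g+1).$$

This proves the claim.

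Delete the missed columns. Apply the same argument to the transpose of the subpattern with rows $I_0$ and the columns outside $J_0$, and delete the missed rows.

Rows outside $I_0$ have stars only in $J_0$. The stars of the first triangle can therefore be removed in order, each being alone in its row. Those of the second can then be removed, each being alone in its column. All of $I_0$ and $J_0$ is now gone, so no core remains. Together with (1), this proves the theorem. ∎

**Free entries.** It is useful to allow a third symbol, $?$, for an entry that may take any value, including zero. It can be eliminated by *doubling*. Give each column $j$ a twin $j'$, add a row with stars in $j$ and $j'$ only, and replace each $?$ in column $j$ by stars in both $j$ and $j'$.

The new rows force $x_{j'}$ to be a fixed nonzero multiple of $x_j$. Substituting this turns a realization of the doubled pattern into one of the original pattern. Every realization arises in this way, over $\mathbb R$ or $\mathbb C$, because every number is a sum of two nonzero numbers. So the two patterns have the same possible nullities. A pinning set of the doubled pattern also pins the original once twins are replaced by their originals.

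Doubling preserves squareness, and a square pattern of zeros and stars has maximum nullity $g+\delta$. Theorem 1 and (1) now give the following.

**Corollary.** *A square pattern with entries $0,*,?$ whose real realizations have nullity at most $k$ is pinned by at most $k+Ck^3\log(k+1)$ columns.*

Pinning sets are exactly the zero forcing sets of the pattern [7], so this is the bound on zero forcing stated in the Results.

**Proof of Theorem 3.** By the Popov–Belevitch–Hautus test [16], a node set $S$ controls $A$ if and only if no complex eigenvector of $A^{\mathsf T}$ vanishes on $S$. This gives $k\le N_{\rm S}$.

As in Ref. [7], consider two patterns. The first is that of $A^{\mathsf T}$. The second has the same off-diagonal part, with diagonal entry $?$ at nodes that have a self-loop and $*$ at the others.

Any real realization of the second pattern becomes $A^{\mathsf T}-I$ for some weighting $A$ after its rows are scaled. Indeed, make the diagonal entry equal to $-1$ at nodes without a loop, and different from $-1$ at the others. Both patterns therefore have maximum nullity at most $k$.

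Every matrix $A^{\mathsf T}-\lambda I$ is a complex realization of the first pattern if $\lambda=0$, and of the second otherwise. The union of the two pinning sets from the Corollary thus controls every weighting. Its size is at most $2k+2Ck^3\log(k+1)\le10^6k^3\log(k+1)$. ∎

## Supplementary Note 2: Proof of Proposition A

Paths are directed and may consist of one vertex. Disjoint means vertex-disjoint. A *tree* is a rooted tree in $D$ with all arcs directed toward the root, so a path is a tree rooted at its last vertex. Throughout, $s\ge2$ is an integer.

**Cancelling signals in trees.** Consider disjoint trees $F_i$. Let $Q$ be the union of their vertex sets and let $T$ be a nonempty subset of their roots. A *feeding path* for $F_i$ starts in $T$, has no other vertex in $Q$, and ends at a vertex that has an arc into $F_i$. Call $F_i$ *fed* if it has $s$ disjoint feeding paths.

The last step of the next proof is the transversality argument familiar from Ref. [17].

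**Lemma 1.** *If every tree is fed, then the kernel of some $D$-matrix contains an $(s-1)$-dimensional space of vectors that vanish at all roots outside $T$.*

*Proof.* Take a variable $w_{uv}$ for each arc and one further variable $d$. Put $A_{vu}=-w_{uv}$. Let the diagonal entry be $d$ at the roots and $1$ elsewhere.

Let $K$ be a real $|T|\times(s-1)$ matrix. For $\xi\in\mathbb R^{s-1}$, prescribe $x|_T=K\xi$ and $x=0$ at the other roots. Whenever the block of $A$ on the non-roots is invertible, the equations at the non-roots determine $x_v=a_v(\xi)$ for linear forms $a_v$. The equation at the root $t_i$ of $F_i$ holds for all $\xi$ exactly when

$$\Phi_i:=d\,a_{t_i}-\sum_{u\to t_i}w_{ut_i}a_u=0 .$$

We first solve these equations with some variables equal to zero. Let $u_{i1},\dots,u_{is}$ be the ends of the feeding paths for $F_i$. Choose one arc from each $u_{i\ell}$ into $F_i$ and call its weight $y_{i\ell}$. Call an arc *outer* if it runs from $(V\setminus Q)\cup T$ to $V\setminus Q$. The chosen arcs, the outer arcs and the tree arcs form three disjoint classes. Give the tree arcs weight $1$, and set $d$ and all weights outside these classes to zero.

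For generic outer weights, the non-root block is then invertible. It is block triangular, with an invertible block on $V\setminus Q$ and a unipotent block on the non-root tree vertices. The forms $a_{u_{i\ell}}$ do not depend on $y$, and summing along $F_i$ gives

$$\Phi_i=-\sum_{\ell=1}^s y_{i\ell}\,a_{u_{i\ell}} .$$

Fix $i$. If the outer weights are $1$ on the feeding paths for $F_i$ and $0$ elsewhere, these $s$ forms are distinct rows of $K$. So the determinant of any $s-1$ of them is a nonzero rational function of $K$ and the outer weights. Fix $K$ and the outer weights so that all these determinants, for all $i$, are nonzero. In particular, $K$ has rank $s-1$.

For each $i$, the $s$ forms now satisfy a linear relation with all coefficients nonzero. Use these coefficients as the $y_{i\ell}$. Then all $\Phi_i$ vanish, and their Jacobian with respect to the $y_{i\ell}$ with $\ell<s$ is block diagonal and invertible.

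By the implicit function theorem, we can move $d$ and all other weights to nearby nonzero values and adjust these $y_{i\ell}$ so that all $\Phi_i$ still vanish. The adjusted weights stay nonzero, so $A$ is a $D$-matrix. The map $\xi\mapsto x$ is injective and has the required image. ∎

**Shields.** Fix a bramble. For a set $X$ smaller than its order, all members disjoint from $X$ lie in one strong component $\beta(X)$ of $D-X$. Let $R(X)$ be the set of vertices reachable from $\beta(X)$ in $D-X$. Both sets shrink as $X$ grows. Say that $X$ *shields* $S$ if $R(X)\cap S=\emptyset$. Call $X$ *irreducible* if no smaller set shields it.

We use two facts, always for sets whose union is smaller than the order.

- **(S1)** If $Y$ shields $X$, then $R(Y)\subseteq R(X)$. Indeed, all of $R(Y)$ is reached from $\beta(X\cup Y)$ by paths inside $R(Y)$, and these avoid $X$.
- **(S2)** Let $Y^\circ$ be the set of vertices outside $R(Y)$ with an in-neighbor in $R(Y)$. Then $Y^\circ\subseteq Y$ and $R(Y^\circ)=R(Y)$. Indeed, $\beta(Y)\subseteq\beta(Y^\circ)$, and a path can leave $R(Y)$ only through $Y^\circ$.

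**A path through the bramble.** The path in the next lemma is the standard one used in Ref. [15].

**Lemma 2.** *If the order is at least $2n$, there is a path containing a set $U$ of $n$ vertices such that $|U\setminus\beta(Y)|\le5|Y|$ for every $Y$ smaller than the order.*

*Proof.* Start with one vertex of a member, and maintain a path that meets some member $B$ only in its last vertex. If the path misses a member $B'$, extend it inside $B$ until it first meets $B'$. This ends with a path $P$ that meets all members.

Let $W$ be a smallest set meeting all members. The sets $S$ that admit $|S|$ disjoint paths from $W$ to $S$ are the independent sets of a matroid [18]. The same holds for paths from $S$ to $W$.

Scan $P$ and choose vertices $u_1,v_1,u_2,v_2,\dots$ in this order. Each time, take the next vertex whose addition keeps the $u_j$ independent in the first matroid, or the $v_j$ independent in the second, respectively. Suppose that $m$ pairs are completed.

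Every vertex of $P$ is spanned by the $u_j$ in the first matroid or by the $v_j$ in the second. By Menger's theorem, at most $m+1$ vertices meet all paths from $W$ to the first span, and $m$ vertices meet all paths from the second span to $W$. Each member is strongly connected and meets both $W$ and $P$, so it contains such a path. Hence $2m+1\ge2n$, and so $m\ge n$.

Let $U=\{u_1,\dots,u_n\}$. For each $j$ we have a walk $W\to u_j\to v_j\to W$ whose middle part follows $P$. The first parts are pairwise disjoint, as are the middle parts and the last parts. So $Y$ meets at most $3|Y|$ of the walks.

The set $(W\cap\beta(Y))\cup Y$ meets all members, which gives $|W\setminus\beta(Y)|\le|Y|$. Thus at most $2|Y|$ walks start or end outside $\beta(Y)$. Every remaining walk lies in $\beta(Y)$. ∎

**Growing fed paths.** The next process is modeled on deferred acceptance [19].

**Lemma 3.** *Suppose the order is at least $128s^2$. Then there is a nonempty family of disjoint paths, with vertex union $Q$ and set of last vertices $T$, and a set $Y$ with $|Y|\le2s^2$, such that:*

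*(a) every path of the family is fed;*

*(b) $Y$ shields $Q$;*

*(c) for every $Y'$ with $|Y'|<s$, some path from $T$ to $\beta(Y\cup Y')$ avoids $Y'$ and has only its first vertex in $Q$.*

*Proof.* Apply Lemma 2 with $n=64s^2$. Cut the path into consecutive subpaths $H_1,L_1,\dots,H_{2s},L_{2s}$, each containing $16s$ vertices of $U$. Let $t_i$ be the last vertex of $H_i$.

We maintain a final segment $P_i$ of each $H_i$, a set $Y_i$ with $|Y_i|\le s$, and a set of *live* indices. An index that is not live has $P_i=H_i$. Write $Q=\bigcup_iP_i$ and $Y=\bigcup_iY_i$, with both unions over all indices, and $T=\{t_i:i\text{ live}\}$. The invariants are:

1. For each $i$, at most half of the vertices of $U$ start a path that avoids $Y_i$, ends in $P_i$, and has no other vertex in $Q$.
2. $Y$ shields $Q$.

They hold initially, with $P_i=Y_i=\{t_i\}$ and all indices live.

Invariant 2 implies (c). The set $B=\beta(Y\cup Y')$ is disjoint from $Q$ and misses at most $5(2s^2+s)\le15s^2$ vertices of $U$. So fewer than $s$ of the $4s$ subpaths are disjoint from $B$. Hence fewer than $s$ indices $j$ are not live or have $L_j\cap B=\emptyset$. Also, $Y'$ meets $H_j\cup L_j$ for fewer than $s$ indices. For a remaining index $j$, the path from $t_j$ along $L_j$ to $B$ is as required.

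Now suppose that some live $P_i$ is not fed. If $P_i=H_i$, declare $i$ no longer live, which preserves both invariants. Otherwise, Menger's theorem gives a set $Y'$ with $|Y'|<s$ that meets every feeding path for $P_i$.

No vertex of $B=\beta(Y\cup Y')$ starts a path that avoids $Y'$, ends in $P_i$, and has no other vertex in $Q$. If one did, we could follow the path from (c), move inside $B$ to that vertex, and follow its path up to the last vertex but one. This walk would contain a feeding path avoiding $Y'$. Thus invariant 1 holds with $Y'$ in place of $Y_i$.

Let $v$ be the vertex preceding $P_i$ in $H_i$. Add $v$ to $P_i$, and replace $Y_i$ by $Y'\cup\{v\}$. Invariant 1 holds for $i$ because its paths must avoid $v$. It holds for the other indices because $Q$ has only grown.

To check invariant 2, let $B'=\beta(Y_{\rm old}\cup Y'\cup\{v\})$. This set lies in $\beta(Y_{\rm new})$, avoids the new $Q$, and misses at most $15s^2$ vertices of $U$. Suppose that a path from $B'$ avoiding $Y_{\rm new}$ reaches $Q$, first meeting it in $P_j$. Since $B'$ is strongly connected, every vertex of $B'$ then starts a path of the kind counted in invariant 1 for $j$. This is a contradiction.

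Each step lengthens a segment or removes a live index, so the process stops. At that point all live paths are fed, and (c) shows that one exists. Discarding the other paths preserves (a), (b) and (c). ∎

**Growing trees from prescribed roots.** We also need the kernel vectors to vanish on $S_0$. For this we adapt the argument that finds forests in graphs of large path-width [20,21].

**Lemma 4.** *Let $h\ge1$ be an integer, let $S_1$ be irreducible, and suppose the order exceeds $2h|S_1|$. Then there are disjoint trees $F_v\subseteq S_1\cup R(S_1)$, rooted at the vertices $v\in S_1$, and an irreducible set $X$ that shields all the trees and consists of exactly $h$ vertices from each.*

*Proof.* Call $((F_v),X)$ a *state* if it has these properties, except that the numbers $|X\cap F_v|$ may be any integers from $1$ to $h$. One-vertex trees with $X=S_1$ form a state. It suffices to show that any number below $h$ can be raised by one without changing the others.

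Among the states with the given numbers, choose one with $|R(X)|$ least. Take $x\in X$ in the tree whose number is to be raised. Irreducibility and (S2) give $X=X^\circ$, so $x$ has an in-neighbor $u\in R(X)$. Attach $u$ to the tree by the arc $u\to x$. The set $X\cup\{u\}$ shields the enlarged trees, and $u\in R(S_1)$ by (S1). It remains to show that $X\cup\{u\}$ is irreducible.

Suppose that $Y$ shields $X\cup\{u\}$ and $|Y|\le|X|$. By (S2) we may assume $Y=Y^\circ$. Since $Y$ shields $X$, we have

$$|Y|=|X|,\qquad R(Y)\subseteq R(X)\setminus\{u\},\qquad Y\subseteq X\cup R(X).$$

By (S1), $Y$ is irreducible.

A set $Z$ with $|Z|<|X|$ does not shield $X$, so some path in $D-Z$ runs from $\beta(Y\cup Z)$ to $X$. That path leaves $R(Y)$, so it passes through $Y$. Menger's theorem therefore gives $|X|$ disjoint paths from $Y$ to $X$.

Each of these paths meets $Y$ only in its first vertex and $X$ only in its last. All its vertices but the last lie in $R(X)\subseteq R(S_1)$, and hence outside the original trees. None lies in $R(Y)$, since otherwise the last one would too.

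Attach these paths to the original trees. Together with $Y$, this gives a state with the same numbers and $|R(Y)|<|R(X)|$, a contradiction. ∎

**Proof of Proposition A.** Suppose that a bramble has order at least $128s(s+\delta)$, where $s=2g+2$. Let $S_1$ be a smallest set that shields $S_0$. Then $|S_1|\le\delta$, and $S_1$ is irreducible by (S1). Apply Lemma 4 with $h=5s$, so that $|X|\le5s\delta$.

The members disjoint from $X$ form a bramble of order at least $128s^2$ in $D[R(X)]$. For this bramble, the sets associated with $Y$ are $\beta(X\cup Y)$ and $R(X\cup Y)$. Apply Lemma 3 in $D[R(X)]$ to obtain $Q$, $T$ and $Y$. Its paths and their feeding paths lie in $R(X)$, so they avoid the trees $F_v$.

We claim that all but at most $g$ of the trees $F_v$ have $s$ disjoint feeding paths inside $R(X)$. Otherwise, take a set $J$ of $g+1=s/2$ exceptional roots. For each $v\in J$, choose $Y_v\subseteq R(X)$ with $|Y_v|<s$ that meets all such feeding paths. Put

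$$X^*=\Bigl(X\setminus\bigcup_{v\in J}F_v\Bigr)\cup Y\cup\bigcup_{v\in J}Y_v .$$

Then

$$|X^*|\le|X|-\tfrac52s^2+2s^2+\tfrac12s(s-1)<|X|.$$

Since $X$ is irreducible, some path in $D-X^*$ runs from $\beta(X\cup X^*)$ to $X$. Its first vertex in $X$ lies in $F_v$ for some $v\in J$. The part before that vertex lies in $R(X\cup Y)$, so it avoids $Q$. It also avoids $Y_v$.

This part starts in $\beta(X\cup Y\cup Y_v)$, which is strongly connected and avoids $Q\cup Y_v$. Property (c), with $Y'=Y_v$, therefore extends it to a walk containing a feeding path for $F_v$ that lies in $R(X)$ and avoids $Y_v$. This contradiction proves the claim.

Apply Lemma 1 in $D[S_1\cup R(S_1)]$ to the paths from Lemma 3 together with the non-exceptional trees. We obtain a space of kernel vectors of dimension $s-1$ that vanish at all but at most $g$ specified vertices of $S_1$. A subspace of dimension at least $s-1-g=g+1$ is therefore supported on $R(S_1)$.

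Extend these vectors by zero, and complete the matrix to any $D$-matrix. No arc leads from $R(S_1)$ to a vertex outside $S_1\cup R(S_1)$, so they remain kernel vectors. They vanish on $S_0$, because $S_1$ shields it. This contradicts $\mu(D,S_0)\le g$. ∎

## Supplementary Note 3: Proof of Proposition B

**Two properties of $z$.** Deleting a vertex removes at most two stars from a triangle, so

$$|z(U)-z(U\setminus X)|\le|X|.\tag{2}$$

If $U=U_1\sqcup U_2$ and no arc leads from $U_1$ to $U_2$, then

$$\max\{z(U_1),z(U_2)\}\le z(U)\le z(U_1)+z(U_2).\tag{3}$$

For the upper bound, list a triangle of $U_2$ followed by a triangle of $U_1$. For the lower bound, take a largest triangle of $U$. At least $|U_1|-z(U)$ of its stars lie in columns of $U_1$, and these lie in rows of $U_1$. Likewise, at least $|U_2|-z(U)$ lie in rows of $U_2$, and these lie in columns of $U_2$.

**Lemma 5.** *If $z(U)\ge b\ge20\omega$, there is a partition $U=U_1\sqcup U_2\sqcup X$ with $|X|\le\omega$, no arc from $U_1$ to $U_2$, and $z(U_1),z(U_2)\ge b/5$.*

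*Proof.* Suppose not. For each $X\subseteq U$ with $|X|\le\omega$, order the strong components of $D[U\setminus X]$ so that no arc leads to a later component. Let $C_X$ be the first component at which the union so far has $z\ge b/5$. It exists by (2). Let $A_X$ and $B_X$ be the unions of the earlier and the later components. Both have $z<b/5$, so (2) and (3) give

$$z(C_X)>3b/5-\omega .$$

Suppose that $C_X\cap C_Y=\emptyset$ for two such sets $X$ and $Y$. Applying (3) twice and then (2) gives

$$z(C_X\cap A_Y)\le z(A_Y\setminus X)<b/5+\omega,$$

and the same holds with $B_Y$ in place of $A_Y$. These two intersections partition $C_X\setminus Y$, with no arc from the first to the second. Hence $z(C_X)<2b/5+3\omega\le3b/5-\omega$, a contradiction.

The sets $C_X$ therefore form a bramble. Some $X\subseteq U$ with $|X|\le\omega$ then meets all of them, which is impossible because $X$ misses $C_X$. ∎

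**Splitting into pieces.** Put $t=4\omega\log(2g+2)$, and suppose for a contradiction that $z(V\setminus S_0)\ge6(g+1)t$.

Give the piece $V\setminus S_0$ the budget $6(g+1)t$. Whenever a piece has budget $b>5t$, split it by Lemma 5 and give each $U_i$ the budget $b_i=\min\{z(U_i),4b/5\}$. No budget exceeds the value of $z$ on its piece. Also $b_i\ge b/5>t$, and $b_1+b_2\ge b-\omega$. The last inequality is immediate if one budget equals $4b/5$, and otherwise follows from (2) and (3).

If there are $\ell$ final pieces, then $5t\ell\ge6(g+1)t-(\ell-1)\omega$. Since $\omega\le t$, this gives $\ell\ge g+1$. Each final piece has $z>t$. Its depth $d$ satisfies $(4/5)^{d-1}\,6(g+1)>5$, so $d<2+4\log(g+1)$ and

$$\delta+d\omega+g\le(d+1)\omega<t.\tag{4}$$

List the vertices of $V\setminus S_0$ recursively in the order $U_1,U_2,X$. For a piece $U$, let $E$ be the set of vertices listed before it. Let $S$ be the union of $S_0$ and the separators of its proper ancestors. Then

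$$\text{arcs from }E\text{ end in }E\cup S,\qquad\text{arcs from }U\text{ end in }U\cup E\cup S.\tag{5}$$

This holds for the first piece. It passes to both children because no arc leads from $U_1$ to $U_2$.

**One dependency from each piece.** We choose the columns of a $D$-matrix in the listed order, giving separator columns arbitrary nonzero weights. Suppose we have reached a final piece $U$, and that the columns $E$ have rank $|E|-j$. Then $j\le g$, since dependencies among these columns are kernel vectors that vanish on $S_0$.

By (5), we can form the quotient

$$\mathcal E=\mathbb R^{E\cup S}\big/\operatorname{span}(\text{columns }E).$$

By (4), its dimension is $|S|+j<t<z(U)$. For a row $r\in E\cup S$, write $[r]$ for the class of its unit vector.

Start with the column set $G=U$. Let $\partial G$ be the set of rows in $E\cup S$ that have a star in a column of $G$. Repeatedly look for a row $r$ with exactly one star in the columns of $G$ such that either

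1. $r\in U$, or
2. $r\in\partial G$, and $[r]$ is not spanned by the classes of the other rows of $\partial G$.

Delete the column of that star from $G$.

Each step of the second kind lowers the dimension spanned by the classes of $\partial G$, so there are at most $\dim\mathcal E$ such steps. The stars used in steps of the first kind form a triangle in the $U\times U$ block. Since $z(U)>\dim\mathcal E$, the process stops with $G\ne\emptyset$.

Now every row with exactly one star in $G$ belongs to $\partial G$, and its class is spanned by the others. A generic linear relation $\sum_{r\in\partial G}y_r[r]=0$ therefore has $y_r\ne0$ at all these rows. Put $y_r=0$ outside $\partial G$.

Choose nonzero weights in the columns of $G$ so that these columns sum to $y$. This can be done row by row. A row with no star has $y_r=0$, a row with one star has $y_r\ne0$, and two or more nonzero entries can have any sum. Give the other columns of $U$ arbitrary nonzero weights.

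The vector $y$ lies in the span of the columns $E$. So the columns $E\cup U$ have at least $j+1$ independent dependencies. After all $\ell\ge g+1$ final pieces, this contradicts $\mu(D,S_0)\le g$. Hence $z(V\setminus S_0)<6(g+1)t$, as claimed. ∎

## Supplementary Note 4: Proof of Theorem 2

We use rows that force one coordinate into the span of others, as in the spanoids of Ref. [22].

**Construction.** For every large $n$ there is a $400$-regular graph $\Gamma$ on $n$ vertices whose eigenvalues, other than the largest, have absolute value at most $50$ [23]. By the expander mixing lemma [24], the number $e(S,S')$ of ordered adjacent pairs in $S\times S'$ satisfies

$$\bigl|e(S,S')-400|S||S'|/n\bigr|\le50\sqrt{|S||S'|}.\tag{6}$$

Form a pattern with a column $a_v$ for each vertex and a column $b_e$ for each edge. It has three kinds of rows:

1. for each edge $e=uv$, a star at $b_e$ and $?$ at $a_u$ and $a_v$;
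2. for each edge $e$ and each end $v$ of $e$, a star at $a_v$ and $?$ at $b_e$;
3. for each vertex $v$ and each set $J$ of $300$ of its neighbors, a star at $a_v$ and $?$ at $a_u$ for all $u\in J$.

**The nullity is at most one.** Fix a realization, and regard $a_v$ and $b_e$ as linear forms on its kernel. Let $\Sigma=\{v:a_v\ne0\}$. By the rows of the third kind, each vertex of $\Sigma$ has more than $100$ neighbors in $\Sigma$.

By (6), every component of $\Gamma[\Sigma]$ therefore has more than $n/8$ vertices. By (6) again, any two disjoint sets of that size are joined by an edge. So $\Gamma[\Sigma]$ is connected or empty.

The rows of the second kind make $a_u$ and $a_v$ proportional for adjacent $u,v\in\Sigma$. The rows of the first kind put every $b_e$ in the span of the $a_v$. The kernel thus has dimension at most one. Dimension zero occurs when all free entries are zero.

**Small sets do not pin.** Let $S$ be a set of fewer than $n/6$ columns. Start with the set of vertices $v$ such that $a_v\in S$, or $b_e\in S$ for an edge $e$ at $v$. It has fewer than $n/3$ elements. Repeatedly add a vertex with at least $300$ neighbors in the current set, and call the final set $I$.

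Each added vertex accounts for $300$ edges to earlier vertices, and $\Gamma$ has $200n$ edges. So at most $2n/3$ vertices are added, and $I$ is a proper subset of the vertices.

Set $a_v=1$ for $v\notin I$, set $b_e=1$ when $e$ has an end outside $I$, and set all other coordinates to zero. This vector is nonzero and vanishes on $S$. In every row, either the starred coordinate is zero or some coordinate marked $?$ is nonzero. Hence the vector lies in the kernel of a real realization. In particular, nullity one occurs.

**The network.** Double the pattern as in Supplementary Note 1, and let the result have $p$ rows and $q$ columns. Its possible ranks are exactly $q-1$ and $q$. Every row and column has at least two stars, and at most an absolute constant number of them.

Create a node for each row and each column. For each star, draw a link from its row node to its column node. The network is acyclic, has bounded degree, and has $N=p+q=O(n)$ nodes. For any weighting, $A^{\mathsf T}$ is a realization of the doubled pattern padded with zero rows and columns. No dissection step applies, so all links lie in the core.

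The only eigenvalue is zero. Hence $\delta=p$, and $N_{\rm D}$ takes exactly the values $p$ and $p+1$. A set that controls every weighting must contain all $p$ row nodes, since they have no incoming links. It must also contain at least $n/6$ column nodes, by the kernel vectors constructed above. The same holds for any set that pins the pattern of $A^{\mathsf T}$.

Thus $N_{\rm S}\ge\delta+n/6$, and (1) gives $\kappa\ge n/6$. This proves the theorem for $g=1$. For general $g$, take $g$ disjoint copies and apply the same counts to each. ∎
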